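# Sharp Learning Efficiency of Oblique Decision Trees for Smooth Ridge Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

For sums of ridge functions, an Oblique Decision Tree (ODT) of depth $K$ has squared approximation error $O(1/K)$ in every dimension, provided that each node solves an NP-hard split problem. Feature concatenation has been proposed as a way to improve this rate. We determine how far it can be improved when the covariates have an arbitrary law on the unit ball. For ridge profiles of smoothness $s\ge1$ and polynomial leaves of degree $p\ge1$, the optimal dimension-free rate is exactly $K^{-1-\min\{s,p+1\}}$. With affine or constant leaves, this is $K^{-2}$ for Lipschitz profiles and $K^{-3}$ for smooth ones. A top-down algorithm attains these rates, and a new form of feature concatenation lets it do so in polynomial time when $s\ge p+2$. We also show that the most efficient trees are not shallow: for smooth profiles, the optimal rate with $N$ affine leaves is $(\log N)^{-4}$. In high dimension, the minimax risk of ODTs with at most $n$ leaves is therefore of order $(\log n)^{-4}$, against $(\log n)^{-3}$ for trees of depth $\log_2 n$. Both risks are attained in polynomial time.

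## 1 Introduction

An ODT (Breiman et al., 1984) partitions the feature space recursively by hyperplanes. Its natural targets are ridge expansions $\sum_jg_j(a_j^\top x)$, which include shallow neural networks. The depth of the tree is the number of tests behind one prediction, and the number of leaves determines its parameter count. The decay of the error in these two quantities measures its **learning efficiency**.

Cattaneo et al. (2024) proved that oblique CART with exhaustive search has excess training error $O(1/K)$ relative to any ridge expansion of bounded total variation. The bound holds for every dimension and every covariate law. However, it does not improve when the profiles $g_j$ are smooth, and the search it requires is NP-hard.

Lyu et al. (2025) asked whether a tree can do better by passing the projections learned at a node to its descendants. They proposed FC-ODT, stated a rate of $O(1/K^2)$, and left the cost of finding projections as an open problem. Their argument supposes that the squared variation of the target inside a node decays like the reciprocal of the depth. The stated rate cannot hold under their assumptions (Remark 3). Nevertheless, the idea is the right starting point. For Lipschitz profiles, random hyperplanes force an averaged form of this decay, and for smoother profiles they force a faster one.

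Our contributions are as follows.

- We find the exact dimension-free depth rate for every smoothness $s\ge1$ and every leaf degree (Theorem 1). The lower bound covers every in-model feature transformation that reads one new projection per node.
- We give an algorithm, SFC-ODT, that attains this rate from noisy data without knowing $s$ (Theorem 2). When its search is restricted to concatenated features, it runs in polynomial time and remains optimal for smooth profiles. For sigmoid networks, this replaces $1/K$ with NP-hard splits by $1/K^3$ in polynomial time.
- We find the exact rate in the number of leaves for smooth profiles (Theorem 3). This gives the minimax risk of ODTs in high dimension, together with a polynomial-time estimator that attains it (Corollary 1).

The table shows the squared errors for affine leaves.

| Smoothness | Best tree of depth $K$ | Depth $K$, polynomial time | Best tree with $N$ leaves |
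|---|---|---|---|
| $s=1$ (includes ReLU) | $\Theta(K^{-2})$ | $O(K^{-1})$ | $O(\log^{-2}N)$ |
| $s=2$ | $\Theta(K^{-3})$ | $O(K^{-2})$ | $O(\log^{-3}N)$ |
| $s\ge3$ (includes sigmoid) | $\Theta(K^{-3})$ | $\Theta(K^{-3})$ | $\Theta(\log^{-4}N)$ |

**Organization.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 describes the algorithm. The main results are stated in Section 5 and proved in Section 6. Section 7 lists what remains open.

## 2 Related Work

### 2.1 Oblique Decision Tree

The $1/K$ rate was proved for CART on additive models by Klusowski and Tian (2024), and for oblique trees, including those with polynomial leaves, by Cattaneo et al. (2024). Zhan et al. (2022) and Raymaekers et al. (2023) give related consistency results. These analyses resemble that of the orthogonal greedy algorithm (Barron et al., 2008). Our Lemma 2 refines the argument of Cattaneo et al. by replacing total variation with moments inside the node.

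Faster rates are known in other settings. They use assumptions on the fitted tree (Cattaneo et al., 2024), a sufficient impurity decrease condition (Chi, 2025), or a low-dimensional relevant subspace (O'Reilly, 2024). Li et al. (2026) bound the error of affine leaves in terms of the cell diameter. In our regime the depth may be smaller than the dimension, so the diameters need not shrink at all.

### 2.2 Feature Concatenation and Random Hyperplanes

Feature concatenation comes from Deep Forest (Zhou and Feng, 2017), and Lyu et al. (2025) brought it into a single tree. They append the score of a linear fit. We append the singular directions of a constrained polynomial fit. For affine leaves, these are close in spirit to the principal Hessian directions used for splitting by Li et al. (2000).

Random splits appear in random projection trees (Dasgupta and Freund, 2008). Lemma 1 is a version of the standard dithered one-bit estimator; see Dirksen and Mendelson (2018). The unbalanced trees of Theorem 3 adapt the random polytope of Nazarov (2003), which De et al. (2024) used to approximate the Euclidean ball under Gaussian measure.

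## 3 Preliminary

### 3.1 Setting

We observe $n\ge2$ independent copies of $(x,y)$. The covariate $x$ has an arbitrary law $P$ on the Euclidean unit ball $\mathbb B^d$, the response satisfies $|y|\le B$, and $f(x)=\mathbb E[y\mid x]$. We write $\|\cdot\|$ for the $L^2(P)$ norm, $\|\cdot\|_n$ for its empirical version, and $\bar h$ for $h$ clipped to $[-B,B]$. The constants $c,C>0$ depend only on $s$, $p$ and the order of any moment being bounded. They never depend on $d$.

The Euclidean, Frobenius and nuclear norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A tensor $A$ of order $p+1$ can be flattened to a $d\times d^p$ matrix, whose singular value decomposition gives

$$A=\sum_j\lambda_j\,a_j\otimes S_j,\qquad \lambda_j\ge0,\tag{1}$$

with orthonormal vectors $a_j$ and orthonormal tensors $S_j$. We put $\|A\|_\flat=\sum_j\lambda_j$. Unlike the tensor nuclear norm, this is easy to compute. Running times count real arithmetic operations, random draws and singular value decompositions.

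### 3.2 Trees

Each internal node of an ODT tests whether $a^\top x>b$. A *tree of degree $p$* outputs a polynomial of degree at most $p$ in each leaf. FC-ODT produces trees of degree one, because its concatenated features are affine in $x$ within each node.

The *gain* of a split at a node $t$ is the decrease in mean squared error, conditional on $t$, when the least-squares polynomial of $t$ is replaced by those of its two children.

## 4 The Proposed Approach

SFC-ODT (ODT with Sketched Feature Concatenation) has three components: random levels that localize every fixed projection of $x$, a convex fit that supplies useful directions, and greedy splits. Fix $p\ge1$ and an integer $L\ge1$.

### 4.1 Sketching

Draw independently $\gamma_1,\dots,\gamma_L\sim N(0,I_d)$ and $\tau_1,\dots,\tau_L$ with density $e^{-|\tau|}/2$. A *sketch* consists of $L$ levels, where every node of level $i$ tests whether $\gamma_i^\top x>\tau_i$. The vector

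$$\hat x=\frac1L\sum_{i=1}^L2e^{|\tau_i|}\big(\mathbf 1\{\gamma_i^\top x>\tau_i\}-\mathbf 1\{0>\tau_i\}\big)\gamma_i\tag{2}$$

is constant on each resulting cell.

**Lemma 1 (Sketch moments).** *Fix $x\in\mathbb B^d$ and $r\ge2$. For every fixed matrix $M$, every fixed tensor $S$ of order $m$, and independent sketches $\hat x_1,\dots,\hat x_m$,*

$$\big(\mathbb E|M(x-\hat x_1)|^r\big)^{1/r}\le \frac{C\|M\|_F}{\sqrt L},\qquad \big(\mathbb E|S(x-\hat x_1,\dots,x-\hat x_m)|^r\big)^{1/r}\le \frac{C^m\|S\|_F}{L^{m/2}}.$$

### 4.2 Feature Concatenation

In a cell $t$ containing $n(t)\ge1$ observations, consider

$$\min_{\deg q\le p+1}\ \frac1{n(t)}\sum_{x_i\in t}(y_i-q(x_i))^2\quad\text{subject to}\quad\|\nabla^{p+1}q\|_\flat\le V.\tag{3}$$

We solve (3) to accuracy $B^2/n$ for each $V\in\{2^iB:i\in\mathbb Z,\ |i|\le\lceil\log_2n\rceil\}$. We decompose each constant tensor $\nabla^{p+1}q$ as in (1), and append all the projections $a_j^\top x$ to the features of the descendants of $t$. This adds $O(d\log n)$ features.

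After the lower-order coefficients are eliminated by least squares, (3) minimizes a convex quadratic over a matrix nuclear norm ball. The ellipsoid method solves it in polynomial time.

### 4.3 Tree Construction

**Algorithm 1 (SFC-ODT).** Given $K\ge p+3$, put $L=\lfloor K/(p+3)\rfloor$.

1. Grow one sketch.
2. In each nonempty cell, concatenate the features of Section 4.2.
3. Grow $p+1$ further independent sketches.
4. Grow $L$ levels, choosing at each node a split of maximal gain. The *fast* variant searches only thresholds on single concatenated features. The *exhaustive* variant searches all hyperplanes.
5. Fit a least-squares polynomial of degree $p$ in each nonempty leaf and output zero in empty leaves. Call the result $h$, and return $\bar h$.

Empty nodes need not be expanded, so at most $n$ nodes are processed per level. The fast variant therefore runs in time polynomial in $n$, $K$ and $d^p$.

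The next lemma analyzes Step 4. It holds for any law of $(x,y)$ with $x\in\mathbb B^d$ and $\mathbb Ey^2<\infty$, including the empirical law.

**Lemma 2 (Localized greedy bound).** *Let $\sigma\ge1$ and $V>0$. Suppose that on each leaf of a tree,*

$$G(x)=\pi(x)+\sum_j\lambda_jS_j(x)\varphi_j(u_j),\qquad u_j=a_j^\top x-z_j.$$

*Here $\pi$ and $S_j$ are polynomials of degree at most $p$, $\lambda_j\ge0$, and $\sum_j\lambda_j\le V$. Each $\varphi_j$ is locally absolutely continuous, with $\varphi_j(0)=0$ and $|\varphi_j'(u)|\le|u|^{\sigma-1}$. All these objects except $V$ and $\sigma$ may depend on the leaf. Put*

$$M_S=\mathbb E\sum_j\frac{\lambda_j}VS_j(x)^4,\qquad M_u=\mathbb E\sum_j\frac{\lambda_j}V|u_j|^{8\sigma}.$$

*Grow $L$ more levels, each split achieving at least half the supremum of the gain over the directions $a_j$. Then the least-squares fit $h$ of degree $p$ satisfies*

$$\|y-h\|^2-\|y-G\|^2\le 128\,V^2M_S^{1/2}M_u^{1/4}/L.$$

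**Remark 1.** The factor $1/L$ is the usual greedy rate. The moments are fixed before the greedy levels begin, and Lemma 1 makes them polynomially small in $L$. Thus the depths of the two phases add, while their error reductions multiply.

## 5 Theoretical Analysis

**Definition 1 (Smooth ridge expansions).** For $s\ge1$, $k=\lceil s\rceil-1$ and $g\in C^k(\mathbb R)$, let

$$|g|_s=\max\Big\{\|g'\|_\infty,\dots,\|g^{(k)}\|_\infty,\ \sup_{u\ne v}\frac{|g^{(k)}(u)-g^{(k)}(v)|}{|u-v|^{s-k}}\Big\}.$$

Let $\|f\|_{\mathcal R_s}$ be the infimum of $\sum_j|g_j|_s$ over all finite representations $f(x)=\sum_jg_j(a_j^\top x)$ on $\mathbb B^d$ with $|a_j|=1$.

Thus $|g|_1$ is the Lipschitz constant, $|g|_\sigma\le2|g|_s$ for $1\le\sigma\le s$, and $f$ is $\|f\|_{\mathcal R_s}$-Lipschitz. A network $\sum_jc_jg(w_j^\top x+b_j)$ of any width has norm at most $|g|_s\sum_j|c_j|\max\{|w_j|,|w_j|^s\}$. ReLU admits $s=1$, while sigmoid, tanh and softplus admit every $s$. Other bounded domains can be rescaled to the ball, and their radius then enters the norm.

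**Definition 2 (Depth and size errors).** Let

$$\mathcal D_{s,p}(K)=\sup_{d,\;P,\;\|f\|_{\mathcal R_s}\le1}\ \inf_h\|f-h\|^2,$$

where $h$ ranges over trees of degree $p$ and depth at most $K$. Define $\mathcal S_{s,p}(N)$ in the same way, using trees with at most $N$ leaves and any depth.

**Theorem 1 (Optimal depth rate).** *For all real $s\ge1$ and integers $p\ge0$, $K\ge1$,*

$$cK^{-\alpha}\le\mathcal D_{s,p}(K)\le CK^{-\alpha},\qquad\alpha=1+\min\{s,\ \max(p,1)+1\}.$$

**Remark 2.** Affine leaves have the same exponent as constant leaves. Each further degree adds one power of $K$, as long as the smoothness permits. The lower bound remains valid if each node reads one projection of $x$ and branches on an arbitrary measurable function of all projections read so far. Hence nonlinear concatenated features of this kind cannot improve the rate.

**Remark 3.** Some smoothness is necessary for a rate faster than $1/K$. In Section 6.4 we also obtain bounded targets of bounded total variation norm on which every affine-leaf tree of depth $K$ has error at least $c/K$. Letting $n\to\infty$ at a large fixed $K$ shows that the $O(1/K^2)$ theorem of Lyu et al. (2025) is not valid as stated. We do not use that theorem.

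**Theorem 2 (Consistency rate for SFC-ODT).** *Let $p\ge1$ and $K\ge p+3$. For every $s\ge1$, Algorithm 1 satisfies*

$$\mathbb E\|\bar h-f\|^2\le C\inf_g\Big\{\|f-g\|^2+\frac{\|g\|_{\mathcal R_s}^2}{K^{\alpha}}\Big\}+CB^2\,\frac{2^Kd^p\log n}{n},$$

*where $\alpha=\min\{s+1,p+2\}$ for the exhaustive variant and $\alpha=\min\{s,p+2\}$ for the fast variant.*

**Remark 4.** Neither variant uses $s$ or the norm of the target. By Theorem 1, the exhaustive variant has the optimal exponent for every $s$. The fast variant has it for $s\ge p+2$, so in that range feature concatenation removes the NP-hard search at no cost in the rate.

Theorem 1 suggests that $N$ affine leaves should give error $(\log N)^{-3}$ on smooth targets. Unbalanced trees do strictly better.

**Theorem 3 (Optimal size rate).** *Let $p\in\{0,1\}$ and $N\ge2$.*

*(a) For every $s\ge1$,*

$$c(\log N)^{-4}\le\mathcal S_{s,p}(N)\le C(\log N)^{-1-\min\{s,3\}}.$$

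*In particular, $\mathcal S_{s,p}(N)\asymp(\log N)^{-4}$ for $s\ge3$.*

*(b) Given $V>\|f\|_{\mathcal R_4}$, a randomized algorithm running in time polynomial in $n,d,N$ returns a tree $h$ with at most $N$ affine leaves such that*

$$\mathbb E\|\bar h-f\|^2\le \frac{CV^2}{(\log N)^4}+CB^2\,\frac{Nd^3\log n}{n}.$$

**Corollary 1 (Minimax risk of ODTs).** *Let $s\ge4$, $B=1$ and $200\log_2n\le d\le n^{1/4}$. Consider all laws with $\|f\|_{\mathcal R_s}\le1$, and all estimators that return an ODT with affine leaves, clipped or not. The minimax risk is of order $(\log n)^{-4}$ among trees with at most $n$ leaves, and of order $(\log n)^{-3}$ among trees of depth at most $\log_2n$. Both orders are attained in polynomial time.*

## 6 Proofs

### 6.1 Proof of Lemma 1

Let $\xi$ be one summand of (2), without the factor $1/L$. Since $\int(\mathbf 1\{u>\tau\}-\mathbf 1\{0>\tau\})\,d\tau=u$, we have $\mathbb E\xi=\mathbb E[(\gamma^\top x)\gamma]=x$.

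The summand vanishes unless $|\tau|\le|\gamma^\top x|$. Hence $|a^\top\xi|\le2e^{|\gamma^\top x|}|a^\top\gamma|$, and the $L^r$ norm of $a^\top\xi$ is at most $C|a|$. The Marcinkiewicz–Zygmund inequality gives

$$(\mathbb E|a^\top(x-\hat x)|^r)^{1/r}\le C|a|/\sqrt L.$$

Apply this to the rows of $M$, and sum the squares using the triangle inequality in $L^{r/2}$. This proves the first bound. The second follows by applying the first conditionally, contracting one index of $S$ at a time. ∎

### 6.2 Proof of Lemma 2

Let $h_k$ be the fit after $k$ new levels. Put $e=y-h_k$ and $R_k=\|e\|^2-\|y-G\|^2$. The residual $e$ is orthogonal to all polynomials of degree $p$ on each current node, so

$$R_k\le2\langle e,G-h_k\rangle=2\langle e,G-\pi\rangle.\tag{4}$$

Fix a current node $t$ of mass $w(t)>0$. Write $\mathbb E_t$ and $P_t$ for conditioning on $t$, and let $\Delta_t$ be the supremum of the gain over the directions $a_j$. Fix $j$ and drop it from the notation.

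Let $I_b=\mathbf 1\{u>b\}$ for $b\ge0$, and $I_b=-\mathbf 1\{u\le b\}$ for $b<0$. Then $\varphi(u)=\int\varphi'(b)I_b\,db$. After splitting at $u=b$, any multiple of $SI_b$ can be added to the fit. Therefore

$$|\mathbb E_t[eSI_b]|\le\Delta_t^{1/2}(\mathbb E_tS^2I_b^2)^{1/2}\le\Delta_t^{1/2}(\mathbb E_tS^4)^{1/4}P_t(|u|\ge|b|)^{1/4}.$$

With $m=(\mathbb E_t|u|^{8\sigma})^{1/(8\sigma)}$, Markov's inequality gives

$$\int_{\mathbb R}|b|^{\sigma-1}P_t(|u|\ge|b|)^{1/4}db\le2\int_0^\infty b^{\sigma-1}\min\{1,(m/b)^{2\sigma}\}\,db\le4m^\sigma.$$

It follows that

$$|\mathbb E_t[eS\varphi(u)]|\le4\Delta_t^{1/2}(\mathbb E_tS^4)^{1/4}(\mathbb E_t|u|^{8\sigma})^{1/8}.$$

Sum over $(t,j)$ with the weights $w(t)\lambda_j/V$, whose total is at most one. By (4) and Hölder's inequality,

$$R_k\le8VM_S^{1/4}M_u^{1/8}\Big(\sum_tw(t)\Delta_t\Big)^{1/2}.$$

The choice of splits gives $\sum_tw(t)\Delta_t\le2(R_k-R_{k+1})$. Thus $R_k^2\le\Gamma(R_k-R_{k+1})$ whenever $R_k>0$, where $\Gamma=128V^2M_S^{1/2}M_u^{1/4}$.

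If $R_L\le0$, there is nothing to prove. Otherwise all earlier $R_k$ are positive and $1/R_{k+1}\ge1/R_k+1/\Gamma$. Summing gives $R_L\le\Gamma/L$. ∎

### 6.3 Two Auxiliary Lemmas

**Lemma 3 (Expansion around a sketch).** *Let $g=\sum_jg_j(a_j^\top x)$ with $|a_j|=1$, let $\Lambda=\sum_j|g_j|_s$, and let $1\le\sigma\le s$. Let $z_j$ be $a_j^\top\hat x$ clipped to $[-1,1]$, and put $u_j=a_j^\top x-z_j$. On each cell of the sketch,*

$$g=\pi_\sigma+\sum_j2|g_j|_s\,\varphi_j(u_j),$$

*where $\pi_\sigma$ is a polynomial of degree at most $\lceil\sigma\rceil-1$ and the $\varphi_j$ are as in Lemma 2. Moreover:*

1. *For each $x\in\mathbb B^d$, $\mathbb E|u_j|^{8\sigma}\le CL^{-4\sigma}$ and $\mathbb E(g(x)-\pi_\sigma(x))^2\le C\Lambda^2L^{-\sigma}$.*
2. *If $\sigma\le p+2$, then $\|\nabla^{p+1}\pi_\sigma\|_\flat\le\Lambda$.*
3. *If $\sigma=4$, then $\|\nabla^2\pi_4(x)\|_*\le3\Lambda$ on $\mathbb B^d$.*

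*Proof.* Let $\pi_\sigma$ be the sum of the Taylor polynomials of degree $\lceil\sigma\rceil-1$ of the $g_j$ at $z_j$, evaluated at $a_j^\top x$. The derivative of the $j$-th remainder at displacement $u$ is bounded by $|g_j|_\sigma|u|^{\sigma-1}\le2|g_j|_s|u|^{\sigma-1}$. This gives the expansion.

We have $|u_j|\le\min\{2,|a_j^\top(x-\hat x)|\}$ and $|\varphi_j(u)|\le|u|^\sigma$, so Lemma 1 gives Item 1. In Item 2, the tensor is either zero or $\sum_jg_j^{(p+1)}(z_j)a_j^{\otimes(p+1)}$, and the latter case requires $s>p+1$. In Item 3, the Hessian is $\sum_j(g_j''(z_j)+g_j'''(z_j)u_j)a_ja_j^\top$. Both bounds follow from the triangle inequality. ∎

**Lemma 4 (Estimation error).** *Let $h$ be a random tree of degree $p\ge1$ with at most $N$ leaves, depending on the sample in any way. Then*

$$\mathbb E\|\bar h-f\|^2\le2\,\mathbb E\big[\|y-h\|_n^2-\|y-f\|_n^2\big]+CB^2Nd^p\log n/n.$$

*The same bound holds with $\|h-f\|_n^2$ in place of the bracket.*

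*Proof.* This is standard. Scale so that $B=1$, and let $\mathcal H$ be the class of clipped trees. Theorem 11.4 of Györfi et al. (2002), with $\epsilon=1/2$, states that for $u,v>0$,

$$\mathbb P\Big\{\exists g\in\mathcal H:\|g-f\|^2-2\big(\|y-g\|_n^2-\|y-f\|_n^2\big)\ge u+v\Big\}\le14\,\mathcal N(v/40)\,e^{-un/2568},$$

where $\mathcal N$ is the largest empirical $L^1$ covering number of $\mathcal H$ on $n$ points.

The trees induce at most $4^N(n+1)^{(d+1)N}$ partitions of $n$ points. On each cell, clipped polynomials have a cover of radius $1/(40n)$ and size $(Cn)^{Cd^p}$ (ibid., Theorems 9.4 and 9.5). So $\log\mathcal N(1/(40n))\le CNd^p\log n$.

Take $v=1/n$, integrate over $u$, and note that clipping does not increase the training error. For the last claim, apply the same uniform inequality with the response $f(x)$ in place of $y$. ∎

### 6.4 Proof of Theorem 1

**Upper bound.** Bounded values of $K$ are handled by the constant $f(0)$. Let $p\ge1$, $L=\lfloor K/2\rfloor$ and $\sigma=\min\{s,p+1\}$, and take a representation of $f$ with $\Lambda\le2$.

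After one sketch, Lemma 3 puts $f$ in the form required by Lemma 2, with $S_j=1$ and $V=4$. Some realization of the sketch has $M_u\le CL^{-4\sigma}$. Lemma 2 with $y=G=f$ then gives a tree of depth $2L$ and error at most $CL^{-1-\sigma}$.

For $p=0$, start from the affine-leaf tree of depth $\lfloor K/2\rfloor$. The range of $f$ lies in $[f(0)-1,f(0)+1]$. Use the remaining levels for a binary search of the affine output within this interval. Each comparison is an oblique split, and the additional error is exponentially small in $K$.

**Lower bound.** We may assume $p\ge1$. Put $k=p+1$, $\sigma=\min\{s,k\}$ and $D=100kK$. Let $Z\sim N(0,I_D)$ and

$$F(Z)=\sum_{j=1}^D\big(\psi(Z_j)-\mathbb E\psi(Z_j)\big),\qquad\psi(z)=\begin{cases}\cos(z-k\pi/2),&s<k,\\ z^k/k!,&s\ge k.\end{cases}$$

In both cases,

$$|\psi^{(k)}|\le1,\qquad\mathbb E\psi^{(k)}(Z_1)\ge0.6,\qquad\mathbb EF^4\le C_0D^2,\tag{5}$$

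where $C_0$ depends only on $p$.

*Step 1: what a path reveals.* Let $h$ be a tree on $\mathbb R^D$ of degree $p$ and depth at most $K$. For each leaf, let $W$ be the span of the directions on its path, and let $\Pi$ be the projection onto $W^\perp$. Membership in that leaf depends only on $(I-\Pi)Z$.

Let $\mathcal F$ be generated by the leaf containing $Z$ and the corresponding $(I-\Pi)Z$. Given $\mathcal F$, the vector $\Pi Z$ is standard Gaussian on $W^\perp$, and $h$ is a polynomial of degree less than $k$ in it.

*Step 2: what remains hidden.* Put $\beta_j=\mathbb E[\psi^{(k)}(Z_j)\mid\mathcal F]$. With $e_j$ the standard basis, let $A_\beta=\sum_jβ_je_j^{\otimes k}$ and $A_1=\sum_je_j^{\otimes k}$.

The degree-$k$ Hermite component of a smooth function $\Phi$ of a standard Gaussian has squared norm $\|\mathbb E\nabla^k\Phi\|_F^2/k!$. Since $h$ has no such component,

$$\mathbb E[(F-h)^2\mid\mathcal F]\ge\|\Pi^{\otimes k}A_\beta\|_F^2/k!.$$

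The projection $I-\Pi^{\otimes k}$ is dominated by the sum of the $k$ commuting projections that apply $I-\Pi$ to a single index. As $k\ge2$, each of these has quadratic form $\operatorname{tr}(I-\Pi)\le K$ at $A_1$. Hence $\|(I-\Pi^{\otimes k})A_1\|_F^2\le kK=D/100$. Since $\|A_\beta\|_F\le\sqrt D$,

$$\sqrt D\,\|\Pi^{\otimes k}A_\beta\|_F\ge\langle A_\beta,\Pi^{\otimes k}A_1\rangle\ge\sum_j\beta_j-D/10.$$

By (5), $\sum_j\beta_j\ge D/5$ with probability at least $1/2$. Also, $\mathbb E[F^4\mid\mathcal F]\le4C_0D^2$ with probability at least $3/4$. So with probability at least $1/4$,

$$\mathbb E[(F-h)^2\mid\mathcal F]\ge\frac{D}{100\,k!}\quad\text{and}\quad\mathbb E[F^4\mid\mathcal F]\le4C_0D^2.\tag{6}$$

*Step 3: a bound in probability.* Work with conditional $L^2$ and $L^4$ norms on the event (6). Gaussian hypercontractivity gives $\|h\|_4\le3^{p/2}\|h\|_2$, so

$$\|F-h\|_4\le\|F\|_4+3^{p/2}(\|F-h\|_2+\|F\|_2)\le C\|F-h\|_2.$$

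The Paley–Zygmund inequality now yields constants $c,c_0\in(0,1)$, independent of $h$ and $K$, such that

$$\mathbb P\{|F(Z)-h(Z)|\ge c\sqrt D\}\ge2c_0.\tag{7}$$

*Step 4: restriction to the ball.* Put $\rho=\sqrt{c_0/D}$, so that $\mathbb P\{|\rho Z|>1\}\le c_0$. Let $P$ be the law of $\rho Z$ conditioned on $\mathbb B^D$, and set

$$f(x)=c_1D^{-1}\rho^\sigma F(x/\rho).$$

If $s<k$, the profile $\rho^\sigma\psi(u/\rho)$ has $|\cdot|_s\le2$. If $s\ge k$, it equals $u^k/k!$, which can be cut off smoothly outside $[-1,1]$. A small constant $c_1$ therefore gives $\|f\|_{\mathcal R_s}\le1$ and $|f|\le1/2$.

By (7), every tree differs from $f$ by at least $cD^{-(1+\sigma)/2}$ on a set of $P$-measure at least $c_0$. This proves the lower bound. It also holds for trees clipped to $[-1,1]$, because $|f-\bar h|\ge\min\{|f-h|,1/2\}$. ∎

The form of the tests was used only in Step 1, which holds equally for the nodes described in Remark 2.

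For Remark 3, take $k=2$ and a smooth compactly supported $\psi$ with $|\psi''|\le1$ and $\psi''=1$ on $[-2,2]$. Then (5) holds. The function $F(x/\rho)/D$ is bounded, and the total variations of its profiles sum to a constant. By (7), every affine-leaf tree has error at least $c/K$ on it. An affine map into the unit cube preserves these properties.

### 6.5 Proof of Theorem 2

Fix a representation of $g$, with $\Lambda$ as in Lemma 3. It suffices to prove the bound with $\Lambda$ in place of $\|g\|_{\mathcal R_s}$. We bound the expected excess training error and then apply Lemma 4 with $N=2^K$.

**Exhaustive variant.** Let $\sigma=\min\{s,p+1\}$. The expansion of $g$ around the first sketch remains valid on the finer cells after Step 3. Apply Lemma 2 to the empirical law, with $G=g$, $S_j=1$ and $V=2\Lambda$.

The sketch is independent of the sample, so $\mathbb EM_u\le CL^{-4\sigma}$. By Jensen's inequality,

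$$\mathbb E\big[\|y-h\|_n^2-\|y-g\|_n^2\big]\le C\Lambda^2L^{-1-\sigma}.$$

Since $\mathbb E[\|y-g\|_n^2-\|y-f\|_n^2]=\|f-g\|^2$ and $L\ge cK$, the claim follows.

**Fast variant.** Let $\sigma=\min\{s,p+2\}$. If $\Lambda>Bn$, the bound is trivial, because the risk is at most $4B^2$ and $n^2K^{-\sigma}+2^K/n\ge c$. Otherwise the grid contains a value $V$ with $\Lambda\le V\le2\Lambda+B/n$. Let $q$ be the piecewise polynomial obtained from (3) with this $V$.

By Lemma 3, $\pi_\sigma$ is feasible in every cell. It is also independent of the sample. Hence

$$\mathbb E\big[\|y-q\|_n^2-\|y-f\|_n^2\big]\le\mathbb E\|\pi_\sigma-f\|^2+\frac{B^2}n\le2\|f-g\|^2+\frac{C\Lambda^2}{L^{\sigma}}+\frac{B^2}n.\tag{8}$$

Now condition on the sample and the first sketch. In each cell, decompose $\nabla^{p+1}q$ as in (1). Let $\hat x_0,\dots,\hat x_p$ be the sketches of Step 3. On each cell after that step,

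$$q(x)=\pi(x)+\frac1{(p+1)!}\sum_j\lambda_j\,S_j(x-\hat x_1,\dots,x-\hat x_p)\;a_j^\top(x-\hat x_0)$$

for some polynomial $\pi$ of degree at most $p$, because the terms of degree $p+1$ agree.

This has the form required by Lemma 2, with exponent $1$ and $\varphi_j(u)=u/(p+1)!$. Its directions are among the concatenated features. The new sketches are independent of $(\lambda_j,a_j,S_j)$, so Lemma 1 gives $\mathbb EM_S\le CL^{-2p}$ and $\mathbb EM_u\le CL^{-4}$. By Lemma 2 and Hölder's inequality,

$$\mathbb E\big[\|y-h\|_n^2-\|y-q\|_n^2\big]\le\frac{128V^2}L(\mathbb EM_S)^{1/2}(\mathbb EM_u)^{1/4}\le\frac{CV^2}{L^{p+2}}.$$

Adding (8) completes the proof. ∎

### 6.6 Proof of Theorem 3

An average of $L$ random measurements has relative error $L^{-1/2}$. The maximum of $2^L$ Gaussian measurements has relative error $L^{-1}$, and a decision list can quantize this maximum with only $C^L$ leaves. The next lemma uses this to evaluate quadratic forms.

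For a matrix $M$, let $\kappa(M)$ be the sum of its $L$ largest singular values. This is a norm, and $\kappa(M)\le\min\{\|M\|_*,\sqrt L\|M\|_F\}$. To *overlay* two trees, attach a copy of the second to each leaf of the first and add their outputs. The numbers of leaves multiply.

**Lemma 5 (Quadratic forms by decision lists).** *Given a symmetric matrix $M$ and $V>0$, one can construct in time $C^L\operatorname{poly}(d)$ a random tree $h$ with at most $C^L$ affine leaves such that, for every $x\in\mathbb B^d$,*

$$\mathbb E(h(x)-x^\top Mx)^2\le CL^{-4}\big(V^2+\kappa(M)^4/V^2\big).$$

*Proof.* Scale so that $V=1$, and write $\kappa=\kappa(M)$. Separate the $L$ eigenvalues of largest modulus from the others, and then separate the signs. This gives $M=M_1-M_2+M_3-M_4$ with $M_i\succeq0$, where $M_1,M_2$ have trace at most $\kappa$ and $M_3,M_4$ have operator norm at most $\kappa/L$.

Grow a sketch, and set $z_1=z_2=\hat x$ and $z_3=z_4=0$. Let $Q_i=(x-z_i)^\top M_i(x-z_i)$. On each cell, $x^\top Mx$ equals $Q_1-Q_2+Q_3-Q_4$ plus an affine function. We have

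$$\mathbb EQ_i^4\le C\kappa^4/L^4.\tag{9}$$

For $i\le2$ this is Lemma 1 applied to $M_i^{1/2}$. For $i\ge3$ it follows from $|x|\le1$.

Fix $i$ and put $m=2^L$. Let $Y$ be the maximum of $m$ independent $\chi_1^2$ variables, so that $\mu=\mathbb EY\ge cL$. The $\chi_1^2$ density is proportional to $t^{-1/2}e^{-t/2}$, so its hazard rate is at least $1/2$. Thus $Y$ is a $2$-Lipschitz function of the maximum of $m$ standard exponentials. That maximum has variance $\sum_{j\le m}j^{-2}$, so $\operatorname{Var}Y\le7$.

Draw $v_1,\dots,v_m\sim N(0,M_i)$ independently, and put

$$\widehat Q_i=\mu^{-1}\max_j\big(v_j^\top(x-z_i)\big)^2.$$

Given the sketch, $\widehat Q_i$ has the law of $Q_iY/\mu$. Hence $\mathbb E(\widehat Q_i-Q_i)^2\le C\,\mathbb EQ_i^2/L^2\le C\kappa^2/L^4$.

For $\ell=L^2,L^2-1,\dots,1$ in this order, run the $2m$ tests

$$\pm v_j^\top(x-z_i)>\sqrt{\mu\ell}/L,\qquad j\le m.$$

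Stop at the first success and output $\widetilde Q_i=\ell/L^2$. Output zero if every test fails. This is an ODT with $2mL^2+1$ leaves, and $|\widetilde Q_i-\min\{\widehat Q_i,1\}|\le L^{-2}$. Since $(Q_i-1)_+\le Q_i^2$,

$$|\widetilde Q_i-Q_i|\le L^{-2}+|\widehat Q_i-Q_i|+Q_i^2.$$

By (9), the mean square of this error is at most $C(1+\kappa^4)/L^4$. Overlay the four lists in each cell with the appropriate signs, and add the affine part. ∎

**Upper bound in (a).** For $s\le2$, use Theorem 1 with $K=\lfloor\log_2N\rfloor$.

For $s>2$, put $\sigma=\min\{s,3\}$, grow a sketch, and expand $f$ by Lemma 3 with $\Lambda\le2$. On each cell, $\pi_\sigma$ is quadratic and its Hessian has nuclear norm at most $2$. Lemma 5 approximates it with expected squared error $CL^{-4}$. Lemma 2 with $y=G=f-\pi_\sigma$ approximates the remainder with expected squared error $CL^{-1-\sigma}$, using $2^L$ leaves per cell.

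Overlay these trees and fix a realization whose error is at most its expectation. For $p=0$, add $L$ levels of binary search as in Section 6.4. The result has at most $C^L$ leaves, so we may take $L$ proportional to $\log N$. Bounded values of $N$ are handled by a constant.

**Lower bound in (a).** Let $D=\lceil\log N\rceil$, let $P$ be uniform on $\mathbb B^D$, and let $f(x)=c_1|x|^2/D$. This is an average of $D$ ridge functions, so a small constant $c_1$ gives $\|f\|_{\mathcal R_s}\le1$ and $|f|\le1$.

Each leaf is convex. Let $X$ be uniform on a leaf of mass $w>0$ with centroid $x_0$. Polar coordinates with respect to this convex set give $X-x_0=RY$, where $Y$ lies on the boundary of the centered leaf, $R$ is independent of $Y$, and $\mathbb P\{R\le r\}=r^D$ on $[0,1]$. Since $x_0$ is the centroid, $\mathbb EY=0$. So for every affine function $\ell$,

$$\mathbb E\big[|X|^2-\ell(X)\mid R\big]=R^2\,\mathbb E|Y|^2+\text{constant}.$$

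A centered ball minimizes the second moment among sets of a given volume. Therefore $\mathbb E|X-x_0|^2\ge w^{2/D}\,\mathbb ER^2$, which means $\mathbb E|Y|^2\ge w^{2/D}$. It follows that

$$\mathbb E\big(|X|^2-\ell(X)\big)^2\ge w^{4/D}\operatorname{Var}(R^2)=\frac{4D\,w^{4/D}}{(D+4)(D+2)^2}\ge\frac{c\,w^{4/D}}{D^2}.$$

Summing over the leaves and using Jensen's inequality,

$$\|f-h\|^2\ge cD^{-4}\sum_tw(t)^{1+4/D}\ge cD^{-4}N^{-4/D}\ge c(\log N)^{-4}.$$

Clipping divides each leaf into at most three convex pieces on which the output is affine. The bound therefore covers clipped trees as well.

**Proof of (b).** Scale so that $V=1$, and fix a representation of $f$ with $\sum_j|g_j|_4\le1$. The algorithm fits a piecewise cubic and converts it to a tree with affine leaves.

*Step 1: fitting.* Grow a sketch. In each nonempty cell, fit a cubic $q$ by least squares, subject to

$$\|\nabla^3q\|_\flat\le1,\qquad\|\nabla^2q(x_i)\|_*\le3\quad\text{for all sample points }x_i\text{ in the cell}.$$

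Solve this convex problem to accuracy $\eta=B^2/n+L^{-4}$, and output zero in empty cells. By Lemma 3, $\pi_4$ is feasible.

Let $\zeta$ be the empirical projection of the noise $y-f$ onto the space of piecewise cubics on the sketch. This space has dimension at most $C2^Ld^3$, so $\mathbb E\|\zeta\|_n^2\le CB^22^Ld^3/n$. Comparing $q$ with $\pi_4$ gives

$$\|q-f\|_n^2\le\|\pi_4-f\|_n^2+2\langle\zeta,q-\pi_4\rangle_n+\eta.$$

Hence $\|q-f\|_n^2\le4\|\pi_4-f\|_n^2+6\|\zeta\|_n^2+2\eta$, and

$$\mathbb E\|q-f\|_n^2\le CL^{-4}+CB^22^Ld^3/n.\tag{10}$$

From now on, condition on the sample and the first sketch, and work in one cell.

*Step 2: quantizing the leading features.* Decompose $A=\nabla^3q$ as in (1). The matrix $A[v]=A(v,\cdot,\cdot)$ satisfies $\|A[v]\|_F^2=\sum_j\lambda_j^2(a_j^\top v)^2$.

Let $J=\{j:\lambda_j>1/L\}$, so that $|J|\le L$. For $j\in J$, let $m_j$ be $\lambda_jL^{3/2}a_j^\top x$ rounded toward zero, and put $\tilde x=\sum_{j\in J}m_ja_j/(\lambda_jL^{3/2})$. Then

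$$\|A[x-\tilde x]\|_F^2\le|J|L^{-3}+L^{-2}\le2L^{-2}.\tag{11}$$

The integer vector $(m_j)$ satisfies $\sum_jm_j^2/(\lambda_jL)^2\le L$. The number of such vectors is at most

$$e^L\prod_{j\in J}\sum_{m\in\mathbb Z}e^{-m^2/(\lambda_jL)^2}\le e^L\prod_{j\in J}(1+2\lambda_jL)\le e^{3L}.$$

Determine the $m_j$ one after another by threshold splits, creating branches only for values compatible with this constraint. This subtree has at most $e^{3L}$ leaves, and $\tilde x$ is constant on each.

*Step 3: removing the cubic term.* Grow two more sketches, and put

$$r(x)=\tfrac16A(x-\tilde x,\ x-\hat x_1,\ x-\hat x_2).$$

By (11) and Lemma 1, $\mathbb Er(x)^2\le CL^{-4}$. On each new cell, $q-r$ is quadratic, with constant Hessian

$$H=\nabla^2q(x)-\tfrac13A\big[(x-\tilde x)+(x-\hat x_1)+(x-\hat x_2)\big].$$

Evaluate this identity at a sample point $x$. The first term has nuclear norm at most $3$. Since $\|A\|_F\le1$, Lemma 1 and (11) show that the Frobenius norm of the second term has fourth moment at most $C/L^2$. Hence $\mathbb E\kappa(H)^4\le C$ for the cell containing that sample point.

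*Step 4: removing the quadratic term.* In each cell, apply Lemma 5 to $H/2$ with fresh randomness, and add the affine part of $q-r$. The resulting tree $h$ satisfies $\mathbb E\|h-q\|_n^2\le CL^{-4}$.

This tree has at most $C^L$ leaves and is built in time $C^L\operatorname{poly}(n,d)$. Take the largest $L$ with $C^L\le N$, and combine (10) with the second form of Lemma 4. If no $L\ge1$ qualifies, the sample mean satisfies the bound. ∎

### 6.7 Proof of Corollary 1

For the upper bounds, use Theorem 3(b) with $V=3$ and $N=\lceil n^{1/8}\rceil$, and the fast variant of Theorem 2 with $p=1$ and $K=\lfloor\frac12\log_2n\rfloor$. In both cases the estimation term is polynomially small in $n$.

For the lower bounds, embed the examples of Sections 6.4 and 6.6 in a coordinate subspace of $\mathbb R^d$, and take $y=f(x)$. Their dimensions are at most $200\log_2n$. The bounds hold for every tree of the given depth or size, and hence for every estimator. ∎

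## 7 Conclusion

Smoothness improves the dimension-free depth rate of affine-leaf oblique trees from $1/K$ to $1/K^3$, and no further. Feature concatenation cannot raise this limit, but it allows the limit to be reached in polynomial time. When the budget is the number of leaves, unbalanced trees gain exactly one more power on smooth targets. These are worst-case rates whose lower bounds use dimension proportional to $K$ or $\log N$, so they do not exclude faster rates in fixed dimension.

Two gaps remain. For $s<p+2$, which includes ReLU networks, our polynomial-time guarantee is up to one power of $K$ short of the optimum. For $s<3$, our upper and lower bounds in the number of leaves do not match. We have not evaluated the algorithms empirically.
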